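# A Matched-Filter Proof of the Performance Formula for Conditional-Mean ICA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zarzoso, Martín-Clemente and Hornillo-Mellado showed that an independent source can be extracted by averaging whitened observations over its positive support, and derived the asymptotic interference-to-signal ratio (ISR) of this method. This note proves their ISR formula by evaluating a single quadratic form. The setting is theirs: i.i.d. samples, a symmetric desired source with no mass at zero, and a support estimate that depends on the sources only through the signs of the desired one. The argument is exact at every sample size and does not need the true or estimated support to fill half of the block. It also yields the 3-dB loss of the uncentered estimator. Under the Gaussian output model of the original work, the support update formula follows without convolving densities.

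*Keywords:* Independent component analysis, conditional mean, matched filter, interference-to-signal ratio.

## 1. Introduction

Independent component analysis (ICA) usually relies on second- or higher-order statistics. When the sign of one source is known, a conditional mean of the whitened data is enough to extract it. This method was suggested in [1] and analyzed by Zarzoso, Martín-Clemente and Hornillo-Mellado [2]. Similar averages appear in Brillinger's linear estimator [3], in sliced inverse regression [4] and in learning from noisy labels [5]; see [6] for a survey. For Gaussian data with independent labels, Plan, Vershynin and Yudovina [7, Proposition 1.1] give the exact mean squared error of such an average.

The main quantitative result of [2] concerns $T$ i.i.d. samples and a symmetric desired source with conditional mean $\alpha$. Half of the samples are selected as positive, and a fraction $r\neq 1/2$ of the selected samples really are positive. If the errors are unrelated to the source amplitudes and to the interference, then, for large $T$,

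$$\mathrm{ISR}\sim\frac{1}{T(2r-1)^2\alpha^2}. \tag{1}$$

This is eqn. (12) of [2], and it is the result whose proof we simplify. Once its signs are fixed, the desired source is a known waveform plus white noise, whereas each interfering source is white noise alone. Formula (1) then reduces to the classical gain calculation for a matched filter [8].

Section 2 recalls the extraction property, and Section 3 proves an exact form of (1). Section 4 treats the support update under a Gaussian output model. Section 5 compares the argument with earlier ones and shows that the assumption on the errors cannot be dropped. Section 6 concludes. None of the proofs relies on a result from the references.

## 2. Source Extraction by the Conditional Mean

The whitened observations are

$$\mathbf z(t)=\mathbf Q\mathbf s(t),$$

where $\mathbf Q\in\mathbb R^{n\times n}$ is orthogonal, $n\ge2$, and the sources $s_1,\dots,s_n$ have unit power. The desired source is $s_1$. As in [2], we assume:

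A1) Each source has mean zero.

A2) The sources are mutually independent.

In particular, $P(s_1>0)>0$ and $\alpha\stackrel{\text{def}}{=}\mathrm E\{s_1\mid s_1>0\}>0$.

**Proposition 1** ([2]). *Under A1–A2, the vector $\mathbf w=\mathrm E\{\mathbf z\mid s_1>0\}$ satisfies $\mathbf w^{\mathsf T}\mathbf z=\alpha s_1$.*

*Proof.* Since $\mathbf Q$ preserves inner products, $\mathbf w^{\mathsf T}\mathbf z=\sum_k\mathrm E\{s_k\mid s_1>0\}\,s_k$. By A1–A2, the terms with $k>1$ vanish. $\square$

This is the argument of [2], condensed and included for completeness. It already uses each hypothesis just once, and we claim no improvement on it. Our contribution concerns the finite-sample analysis.

## 3. Exact Performance Analysis

Consider a block of samples indexed by $t=0,\dots,T-1$. Let $\mathbf c$ be the vector of signs $c(t)=\operatorname{sign}s_1(t)$, and let $\bar c$ be their average. The estimated positive support is a set $\mathcal S$ of $N$ indices, $0<N<T$, a fraction $r$ of which satisfy $s_1(t)>0$. We assume:

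A3) The vectors $\mathbf s(t)$ are i.i.d.

A4) The distribution of $s_1$ is symmetric, with $P(s_1>0)=1/2$.

A5) Given $\mathbf c$, the set $\mathcal S$ is independent of the source samples.

The absence of mass at zero in A4, and assumption A5, spell out the model of [2, eqns. (8)–(10)]. There the samples are treated as independent, with moments determined by the sign of $s_1(t)$, whether or not $t\in\mathcal S$. As in those equations, expectations in this section are taken with $\mathbf c$ and $\mathcal S$ held fixed.

The sample extractor $\hat{\mathbf w}$ is the average over $\mathcal S$ of the centered observations. Its output is $\hat{\mathbf w}^{\mathsf T}\mathbf z=\sum_k\hat g_ks_k$, where

$$\hat g_k=\sum_t h(t)s_k(t),\qquad h(t)=\frac{\mathbf 1_{\mathcal S}(t)}{N}-\frac1T. \tag{2}$$

The performance index of [2] is

$$\mathrm{ISR}=\frac{\sum_{k=2}^n\mathrm E\{\hat g_k^2\}}{(n-1)\,\mathrm E\{\hat g_1^2\}},$$

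taken to be $+\infty$ if the denominator vanishes.

**Theorem 2.** *Under A1–A5,*

$$\frac1{\mathrm{ISR}}=1-\alpha^2+\alpha^2\,\frac{(2r-1-\bar c)^2}{1/N-1/T}. \tag{3}$$

*Proof.* By A4, the amplitude $|s_1|$ has mean $\alpha$ and is independent of the sign of $s_1$. Hence, given $\mathbf c$ and $\mathcal S$, the samples of source $k$ are independent, with unit power and means $a_kc(t)$, where $a_1=\alpha$ and $a_k=0$ for $k>1$. The matrix with entries $\mathrm E\{s_k(t)s_k(t')\}$ therefore has ones on its diagonal and $a_k^2c(t)c(t')$ elsewhere, so it equals $(1-a_k^2)\mathbf I+a_k^2\mathbf c\mathbf c^{\mathsf T}$. Its quadratic form at $\mathbf h$ is

$$\mathrm E\{\hat g_k^2\}=(1-a_k^2)\|\mathbf h\|^2+a_k^2(\mathbf h^{\mathsf T}\mathbf c)^2,$$

and consequently

$$\frac1{\mathrm{ISR}}=1-\alpha^2+\alpha^2\,\frac{(\mathbf h^{\mathsf T}\mathbf c)^2}{\|\mathbf h\|^2}. \tag{4}$$

Finally, $\|\mathbf h\|^2=1/N-1/T$ by (2), and $\mathbf h^{\mathsf T}\mathbf c=2r-1-\bar c$ because the signs average to $2r-1$ over $\mathcal S$. $\square$

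The calculation in [2] takes both the true and the estimated support to have $T/2$ elements, that is, $\bar c=0$ and $N=T/2$. In that case (3) reads

$$\mathrm{ISR}=\frac1{T(2r-1)^2\alpha^2+1-\alpha^2}. \tag{5}$$

This proves (1) for fixed $r\ne1/2$. Since $\alpha\le1$, the right-hand side of (1) is also an upper bound on (5), attained for binary sources.

Exact balance is not needed for (1). Suppose that, almost surely, $N/T\to1/2$ and $r$ stays bounded away from $1/2$ as $T\to\infty$. The law of large numbers gives $\bar c\to0$, so (3) implies that (1) holds almost surely.

**Remark.** The proof of (4) applies to any nonzero weights determined by $\mathcal S$. Without centering, $h=\mathbf 1_{\mathcal S}/N$, so that $\|\mathbf h\|^2=1/N$ and $\mathbf h^{\mathsf T}\mathbf c=2r-1$. Thus $1/\mathrm{ISR}=N(2r-1)^2\alpha^2+1-\alpha^2$. For $N=T/2$ and $r\neq1/2$, the ISR is asymptotically twice (5). This is the 3-dB loss noted in [2].

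## 4. Support Update in the Gaussian Model

The iterative algorithm of [2] replaces $\mathcal S$ by the set of indices where the extractor output is positive. Its analysis models that output as

$$\hat y=\hat\alpha s_1+b,\qquad \hat\alpha=(2r-1)\alpha,\qquad b\sim\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{n-1}{T}, \tag{6}$$

with $b$ independent of $s_1$. This model is an approximation. We take it as a hypothesis and make no claim about convergence of the actual algorithm.

**Proposition 3.** *Under A4 and model (6), the updated ratio $r'=P(s_1>0\mid\hat y>0)$ satisfies*

$$2r'-1=\mathrm E\left\{\operatorname{erf}\left(\frac{\hat\alpha|s_1|}{\sqrt2\,\sigma}\right)\right\}. \tag{7}$$

*Proof.* As observed in [2], the events $s_1>0$ and $\hat y>0$ both have probability $1/2$, so $r'=P(\hat y>0\mid s_1>0)$. By A4, this equals $P(b>-\hat\alpha|s_1|)$. Now condition on $|s_1|$ and use $2P(b>-x)-1=\operatorname{erf}\big(x/(\sqrt2\sigma)\big)$. $\square$

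For $r>1/2$, writing the expectation as an integral gives eqn. (15) of [2]. Setting $|s_1|=1$ gives its eqn. (16).

## 5. Discussion

The derivation of (1) in [2] computes means and variances separately for the desired and the interfering sources. It divides the block into the four intersections of the true and estimated supports and their complements, and counts these under the balance assumption. It then discards a variance term, and has to be adapted for uncentered data.

Here one correlation matrix covers all sources and all weightings, and the support enters only through an inner product and a norm. The probabilistic input is the same as in [2]. Indeed, the balanced formula (5) can be recovered from its eqns. (9) and (11) by keeping the discarded term. The simplification is the removal of the partition and the counting, which also makes the balance assumption unnecessary.

The closest other result we know is [7, Proposition 1.1], which is likewise an exact second-moment formula for a weighted average. It is stated for Gaussian vectors with independent labels. In the present problem the sources need not be Gaussian, and both centering and prescribing $N$ and $r$ couple the weights across samples. Identity (4) is unaffected by this coupling, because it holds for each fixed weight vector.

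Some assumption like A5 is needed in any proof of (1). Let $s_1$ be uniform on $\{\pm1/5,\pm7/5\}$, so that it has unit power and $\alpha=4/5$. Include $t$ in $\mathcal S$ when $s_1(t)=7/5$, exclude it when $s_1(t)=-7/5$, and otherwise toss an independent fair coin. By the law of large numbers,

$$N/T\to1/2,\qquad r\to3/4,\qquad \hat g_1\to7/10.$$

Since $\hat g_1$ is bounded, its conditional second moment tends to $49/100$ in probability. The interfering sources are independent of $(\mathbf c,\mathcal S)$, so their gains still have second moment $1/N-1/T$. Hence $T\cdot\mathrm{ISR}\to100/49$ in probability, whereas (1) predicts $25/4$. Supports re-estimated from the extractor output need not satisfy A5, so Theorem 2 should be read as a single-step result.

## 6. Conclusions

Under A1–A5, the ISR of the conditional-mean extractor follows from one fact: given the signs of the desired source, the temporal correlation matrix of each source is a multiple of the identity plus a term of rank at most one. This yields an exact finite-sample formula, the asymptotic formula of [2] and the loss caused by omitting centering. A rigorous analysis of the iterative algorithm would also have to track how the support errors depend on the amplitudes and the interference, and is not attempted here.
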